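\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}

\allowdisplaybreaks

\begin{document}

\title{Positive Solutions of Square Systems of\\
Signed Parametric Polynomial Equations:\\
Universality in Three Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study $d$ polynomial equations in $d$ unknowns whose monomials and
  coefficient signs are fixed and whose coefficients are otherwise independent
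  parameters. A coefficient vector is exceptional if the system has no positive
  solution. We prove that every semialgebraic subset of a positive orthant that
  is defined over $\Q$ is a monomial image of the exceptional set of three
  equations in three unknowns. Such a system can be solvable in every generic
  Viro degeneration and yet unsolvable on an open set of coefficients. For two
  unknowns, in contrast, we give a combinatorial formula for the least number
  of positive solutions of a nondegenerate system. With exponents in unary,
  deciding solvability for all coefficients takes polynomial time for $d\le2$,
  is $\forall\R$-complete for each fixed $d\ge3$, and is
  $\forall\exists\R$-complete when $d$ is part of the input.
\end{abstract}

\section{Introduction}

We ask when the monomials and coefficient signs of a \emph{square} system of
equations force a positive solution. Two small systems show the two possible
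answers:
\[
  c_1x+c_2y-c_3=c_4x-c_5y=0,\qquad c_1x+c_2y-c_3=c_4xy-c_5=0.
\]
The first has a positive solution for every $c>0$. The second has none exactly
when $c_3^2c_4<4c_1c_2c_5$. We call such $c$ \emph{exceptional}. We want to know
what the set of exceptional coefficients can look like, and how to recognize
that it is empty.

The question is basic for chemical and biological networks. Their steady states
are positive solutions of square systems, and their rate constants are rarely
known. Sufficient conditions for a positive solution were given by
Wang~\cite{Wang} and by Bihan, Dickenstein, and Giaroli~\cite{BDG}. The latter
use the topological degree, which Bihan has recently studied
further~\cite{Bihan1,Bihan2}. Viro's patchworking counts positive solutions when
the coefficients have very different magnitudes~\cite{Sturmfels,BSS}. For a
class of parametrized systems that contains ours, Deshpande and
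M\"uller~\cite{DM} characterize the existence of a \emph{unique, nondegenerate}
solution for all parameters. They record existence alone as a problem not yet
addressed \cite[Table~1, Problem~(II)]{DM}.

Real quantifier elimination decides every instance. For strict
\emph{inequalities}, Hong and Sturm~\cite{HS} showed that much less is needed:
solvability for all coefficients is equivalent to the satisfiability of a short
linear formula in the exponents. This is exactly the condition under which the
subtropical methods of~\cite{Sturm,FOSV} succeed. One would like a similar
criterion for square systems of equations. General hardness results for real
sentences~\cite{BC2,SS} do not exclude it, because they rely on prescribed
numerical coefficients, whereas here every coefficient is free and occurs only
once.

Our main result is that three equations in three unknowns are already universal
in the spirit of Mn\"ev~\cite{Mnev}. Every semialgebraic subset of a positive
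orthant that is defined over $\Q$ is a monomial image of the exceptional set of
such a system. There are two difficulties. Firstly, a square system generically
has finitely many solutions, so one cannot move to infinity in a convenient
direction as one does for inequalities. Secondly, the topology of the system
changes with the coefficients in ways that we do not control. We let two
equations define a curve whose ends form a grid. At selected ends, the sign of
the third polynomial tests an inequality between coefficients. All tests are
oriented alike, so that the topological degree counts the failed tests without
cancellation. If no test fails, then coefficients that the tests do not involve
can be chosen to remove all solutions.

This has consequences for existence criteria. Itenberg and Roy~\cite{IR}
conjectured that patchworking attains the largest number of positive solutions,
which Li and Wang~\cite{LW} refuted. We show that for the \emph{least} number
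of solutions of a nondegenerate system, patchworking can be wrong by any amount,
even when that number is zero. In two variables we determine the least number
exactly. Finally, we classify the problem of deciding solvability for all
coefficients, with exponents in unary:
\begin{center}
  \begin{tabular}{ll}
    \hline
    number $d$ of equations and unknowns & complexity\\
    \hline
    $d\le2$ & polynomial time\\
    $d\ge3$ fixed & $\forall\R$-complete\\
    $d$ part of the input & $\forall\exists\R$-complete\\
    \hline
  \end{tabular}
\end{center}

Section~\ref{sec:notation} fixes notation and introduces the polynomials that
produce the grid. Section~\ref{sec:main} states and proves the main theorem.
Section~\ref{sec:criteria} derives universality and the failure of patchworking,
and then treats the three rows of the table.

\section{Notation}\label{sec:notation}

We write $\R_+$ for the positive reals and $\circ$ for the componentwise
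product. A \emph{monomial map} $\pi:\R_+^k\to\R_+^n$ has components $c^e$ with
$e\in\Q^k$, so that $\pi(c\circ c')=\pi(c)\circ\pi(c')$. Our polynomials may have
negative or half-integer exponents. These disappear when we replace variables by
their squares and multiply equations by monomials, which affects neither the
number of positive solutions nor their nondegeneracy. A solution is
\emph{nondegenerate} if the Jacobian matrix is invertible there.

\begin{example}\label{ex:comb}
  For even $N\ge2$ and $\alpha_0,\dots,\alpha_N>0$ consider
  \[
    f(x,t)=\sum_{i=0}^N(-1)^i\alpha_i\,x^i\,t^{-i(i+1)/2},\qquad
    X_i=\frac{\alpha_{i-1}}{\alpha_i}.
  \]
  We shall use three facts.
  \begin{enumerate}[(a)]
  \item For large $t$ the roots of $f(\cdot,t)$ are simple and equal to
    $x_i(t)=X_it^i(1+O(1/t))$ for $1\le i\le N$. The sign of $\partial_xf$ at
    $x_i(t)$ is $(-1)^i$.

    Indeed, after substituting $x=st^i$, the terms $i-1$ and $i$ have the same
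    degree in $t$, and all other terms have degree smaller by at least $1$.
  \item For each $T$, the positive zeros of $f$ with $t\le T$ form a compact
    subset of $\R_+^2$.

    Indeed, the $i$-th monomial is $t^{i(N-i)/2}$ times a weighted geometric
    mean of the first and the last one. Hence $f>0$ for small $t$. For $t$ in a
    compact interval the roots are bounded away from $0$ and $\infty$.
  \item For every positive zero of $f$ there is an odd $i$ with
    \[
      X_it^i/N\le x\le NX_{i+1}t^{i+1}.
    \]
    To see this, compare the largest negative term with its two neighbors.
  \end{enumerate}
\end{example}

The \emph{order} of a monomial $x^{e_1}y^{e_2}t^{e_0}$ at $z\in\R^2$ is
$e_1z_1+e_2z_2+e_0$. It is the exponent of $t$ after substituting $x=t^{z_1}$
and $y=t^{z_2}$. For $p\in\R^2$ put
\[
  \omega_p=x^{2p_1}y^{2p_2}t^{-|p|^2}.
\]
Its order at $z$ is $|z|^2-|z-p|^2$. Among several such monomials, the one whose
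$p$ is nearest to $z$ therefore has the highest order.

The classes $\exists\R$, $\forall\R$, and $\forall\exists\R$ consist of the
problems that reduce in polynomial time to the truth of real sentences with the
indicated quantifier prefix~\cite{SS}. In all statements on complexity,
exponents are written in unary.

\section{Main Result}\label{sec:main}

\begin{defn}[Exceptional sets]
  As in~\cite{HS}, a \emph{signed parametric system} $F$ is a list of
  polynomials $f_i=\sum_js_{ij}c_{ij}x^{e_{ij}}$. The signs $s_{ij}=\pm1$ and
  the exponent vectors, which are distinct within each $f_i$, are given. The
  $c_{ij}$ are independent positive parameters. The \emph{exceptional set}
  $E(F)$ consists of all $c>0$ for which $F=0$ has no positive solution.
\end{defn}

\begin{defn}[Basic systems]
  A \emph{basic system} $B$ in $\xi_1,\dots,\xi_n$ is a nonempty list of
  constraints of the forms
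  \[
    \xi_u+\xi_v\le\xi_w,\qquad \xi_u+\xi_v\ge\xi_w,\qquad
    \xi_u\xi_v\le\xi_w^2,\qquad \xi_u\xi_v\ge\xi_w^2,
  \]
  where $u,v,w$ are distinct. We denote its set of positive solutions by
  $\Sol(B)$. A solution is \emph{strict} if it satisfies all constraints
  strictly.
\end{defn}

\begin{theorem}[Main]\label{th:main}
  Let $B$ be a basic system with $n$ variables and $m$ constraints. One can
  compute in polynomial time a signed parametric system $F$ of three polynomials
  in three unknowns with $O(nm)$ terms, a monomial map $\pi$ with integer
  exponents from its coefficient space to $\R_+^n$, and a monomial map $\psi$
  with $\pi(\psi(\xi))=\xi$, such that the following hold.
  \begin{enumerate}[(i)]
  \item $\pi(E(F))=\Sol(B)$.
  \item If $\pi(c)$ violates $k$ constraints of $B$ and all positive solutions
    of $F=0$ are nondegenerate, then there are at least $k$ of them.
  \item If $B$ has a strict solution, then $E(F)$ has nonempty interior.
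  \item For every finite set $\Xi\subseteq\Sol(B)$ there is $c$ with
    $\pi(c)=(1,\dots,1)$ such that $c\circ\psi(\xi)\in E(F)$ for all
    $\xi\in\Xi$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  \emph{Step 1: the grid.} The unknowns are $x,y,t$. The first two polynomials
  are
  \[
    f_1=\sum_{i=0}^{4n}(-1)^i\alpha_ix^it^{-i(i+1)/2},\qquad
    f_2=\sum_{j=0}^{6m}(-1)^j\beta_jy^jt^{-j(j+1)/2}.
  \]
  As coordinates for their coefficients we use $\alpha_0$, $\beta_0$,
  $X_i=\alpha_{i-1}/\alpha_i$, and $Y_j=\beta_{j-1}/\beta_j$. Let
  $\Gamma\subset\R_+^3$ be given by $f_1=f_2=0$. By Example~\ref{ex:comb}, the
  set $\Gamma\cap\{t\le T\}$ is compact for every $T$, and for large $t$ the set
  $\Gamma$ consists of the branches
  \[
    x=X_it^i(1+O(1/t)),\qquad y=Y_jt^j(1+O(1/t)).
  \]
  They are indexed by the \emph{grid points} $(i,j)$ with $1\le i\le4n$ and
  $1\le j\le6m$. For odd $i$ we call $(i,j)$ and $(i+1,j)$ a \emph{pair}.

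  For a variable index $v$ and a constraint index $r$, the \emph{patch} $(v,r)$
  consists of the grid points
  \[
    (4v-2+k,\ 6r-3+l),\qquad -1\le k\le2,\quad -2\le l\le3.
  \]
  Within a patch we denote points by $(k,l)$. The columns $k=0,1$ are
  \emph{inner}, and the columns $k=-1,2$ are \emph{outer}. Each pair consists of
  one inner and one outer point. Define $\xi=\pi(c)$, and two further quantities
  for each $r$, by
  \[
    \xi_v=\Bigl(\frac{X_{4v-2}}{X_{4v-1}}\Bigr)^2,\qquad
    \rho_1=\frac{Y_{6r-3}}{Y_{6r-1}},\qquad
    \rho_2=\frac{Y_{6r-5}}{Y_{6r-3}}.
  \]

  \medskip\noindent
  \emph{Step 2: the tests.} In the patch $(v,r)$ put $\tx=x/t^{4v-2}$ and
  $\ty=y/t^{6r-3}$. These have orders $k$ and $l$ at $(k,l)$. We use the
  following three monomials. Each has order zero at exactly two inner points,
  its \emph{apex} and its \emph{arm}. We write $\mu(\text{apex})$ and
  $\mu(\text{arm})$ for its limits along these two branches.
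  \[
    \begin{array}{lcccc}
      \hline
      \mu & \text{order} & \text{apex} & \text{arm} &
      \mu(\text{apex})/\mu(\text{arm})\\
      \hline
      \mu_1=\tx^{-2}\ty & l-2k & (0,0) & (1,2) & \rho_1/\xi_v\\
      \mu_2=\tx^{-2}\ty^{-1} & -l-2k & (0,0) & (1,-2) & \rho_2/\xi_v\\
      \mu_3=t^2\tx^{-4}\ty & l+2-4k & (0,-2) & (1,2) & \rho_1\rho_2/\xi_v^2\\
      \hline
    \end{array}
  \]
  Each patch receives a set $M$ of these monomials, a sign $\tau$, and a
  polynomial with its own parameters,
  \[
    G=\tau\Bigl(\gamma_0-\sum_{\mu\in M}\gamma_\mu\,\mu\Bigr).
  \]
  If constraint $r$ is $\xi_u+\xi_v\le\xi_w$, then the patches $(u,r)$, $(v,r)$,
  and $(w,r)$ receive, in this order,
  \[
    (M,\tau)=(\{\mu_1\},-1),\qquad(\{\mu_2\},-1),\qquad(\{\mu_1,\mu_2\},+1).
  \]
  For $\xi_u\xi_v\le\xi_w^2$ we replace $\{\mu_1,\mu_2\}$ by $\{\mu_3\}$. For
  constraints with $\ge$ we reverse the three signs. All other patches receive
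  $(\emptyset,+1)$.

  The apexes and arms of the monomials in $M$ are the \emph{test points} of the
  patch. At a test point $z$ the polynomial $G$ has a finite limit $G(z)$. At
  any other inner point the table shows that $G$ has a unique term of highest
  order, and that this order is nonnegative.

  We now attach a sign $\sigma$ to every grid point. Put $\sigma=+1$ at apexes
  and $\sigma=-1$ at arms. At the other inner points, $\sigma$ is the sign of
  the term of $G$ of highest order. An outer point gets the sign of the other
  point of its pair. Note that $\sigma$ does not depend on $c$. The test at $z$
  \emph{passes} if $\sigma(z)G(z)\ge0$, and otherwise it \emph{fails}.

  For $\tau=+1$ the tests of a patch with $M\ne\emptyset$ read
  \[
    \sum_{\mu\in M}\gamma_\mu\,\mu(\text{apex})\le\gamma_0,\qquad
    \gamma_0\le\gamma_\mu\,\mu(\text{arm})\quad(\mu\in M).
  \]
  For $\tau=-1$ the inequalities are reversed. If all these tests pass, then
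  \begin{equation}\label{eq:patch}
    \tau\Bigl(1-\sum_{\mu\in M}\frac{\mu(\text{apex})}{\mu(\text{arm})}\Bigr)\ge0.
  \end{equation}
  Conversely, if \eqref{eq:patch} holds, then they pass for $\gamma_0=1$ and
  $\gamma_\mu=1/\mu(\text{arm})$. If \eqref{eq:patch} is strict, then a small
  change of the $\gamma_\mu$ makes all of them strict.

  For a constraint with $\le$, the three conditions \eqref{eq:patch} are
  \begin{equation}\label{eq:band}
    \xi_u\le\rho_1,\qquad\xi_v\le\rho_2,\qquad
    \rho_1+\rho_2\le\xi_w\ \text{ or }\ \rho_1\rho_2\le\xi_w^2,
  \end{equation}
  according to its type. For $\ge$ they are reversed. Hence every constraint
  violated by $\pi(c)$ has a failed test in one of its own patches.

  \medskip\noindent
  \emph{Step 3: the third polynomial.} Extend each $G$, again with new
  parameters, to
  \begin{multline*}
    G^*=G+\gamma'\,t^{-1/2}\tx^{-1}-\gamma''\,t^{-3/2}\tx\\
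    +\sum_{l'=-2}^{3}t^{-l'^2}\ty^{2l'}
    \Bigl(\sigma(0,l')\,\gamma'_{l'}\,t^{-50}\tx^{-100}
    +\sigma(1,l')\,\gamma''_{l'}\,t^{-150}\tx^{100}\Bigr).
  \end{multline*}
  At $(k,l)$ the terms in the second line have orders
  \[
    -100k-50+l^2-(l-l')^2\qquad\text{and}\qquad 100k-150+l^2-(l-l')^2.
  \]
  At inner points these orders are at most $-41$. At an outer point, one term
  with $l'=l$ has order $50+l^2$ and dominates all other terms of $G^*$. Its
  sign is the value of $\sigma$ there.

  The terms with $\gamma'$ and $\gamma''$ have negative order at inner points
  and serve to break ties. Along the branch of a test point $z$ we have
  \[
    G^*=G(z)+\sigma(z)\,b\,t^{-1/2}+O(1/t)\qquad\text{for some }b>0.
  \]

  Let the integer $K$ bound the absolute values of the orders of all terms of
  all $G^*$ at all grid points. Define
  \[
    g=\sum_{\text{patches}}\omega_p^K\,G^*,\qquad
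    h=t^{-K'}\sum_{\text{pairs}}\sigma_q\,\delta_q\,\omega_q,\qquad
    f_3=g+h.
  \]
  Here $p$ is the center of the patch, $q$ is the midpoint of the pair,
  $\sigma_q$ is the common sign of its two points, and the $\delta_q$ are new
  parameters. We choose $K'$ so that, at every grid point, the order of every
  term of $h$ is at least $1$ below that of every term of $g$. Both $K$ and $K'$
  can be taken polynomial in $n+m$.

  The squared distance from a grid point to its own center is smaller by at
  least $4$ than that to any other center. Relative to the factor $\omega_p^K$
  of its own patch, the terms of that patch thus have order at least $-K$, and
  the terms of all other patches have order at most $-3K$. In particular the
  monomials of $f_3$ are distinct, so $F=(f_1,f_2,f_3)$ is a signed parametric
  system. We have also shown the following, for every $c>0$.
  \begin{quote}
    $(*)$ Along the branch of a grid point $z$, both $g$ and $f_3$ eventually
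    have the sign $-\sigma(z)$ if $z$ carries a failed test, and the sign
    $\sigma(z)$ otherwise.
  \end{quote}

  \medskip\noindent
  \emph{Step 4: failed tests produce solutions.} Fix $c$, and take $T$ so large
  that the description of the branches and $(*)$ apply at $t=T$. Choose $R$ such
  that $\Gamma\cap\{t\le T\}$ lies in the box $[1/R,R]^2\times[1/R,T]$ and meets
  its boundary only in the relative interior of the face $t=T$. Then $F$ has no
  zero on the boundary.

  The degree of $F$ on the box is the signed number of boundary points at which
  $F/|F|=(0,0,1)$. These are the points of the branches at $t=T$ with $f_3>0$.
  Up to a common factor $\pm1$, the point $(i,j)$ counts with the sign of
  $\partial_xf_1\cdot\partial_yf_2$, which is $(-1)^{i+j}$. So the degree is, up
  to sign,
  \begin{equation}\label{eq:degree}
    \sum_{(i,j):\ f_3>0}(-1)^{i+j}.
  \end{equation}
  If $f_3$ had the sign $\sigma$ everywhere, this sum would cancel in pairs. All
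  test points have odd $j$. Apexes have even $i$, and arms have odd $i$. A failed
  test at an apex therefore removes a summand $-1$, and a failed test at an arm
  adds a summand $+1$. Thus \eqref{eq:degree} equals the number of failed tests.
  Together with Step~2 this proves (ii) and $\pi(E(F))\subseteq\Sol(B)$.

  \medskip\noindent
  \emph{Step 5: removing all solutions.} Assume that all tests pass. They
  involve neither the outer coordinates $X_{4v-3}$, $X_{4v}$ nor the
  coefficients of $h$. Fix all coordinates except the outer ones. We claim that
  there is $S\ge1$ such that, whenever
  \begin{equation}\label{eq:outer}
    X_{4v-3}\ge S\quad\text{and}\quad X_{4v}\le1/S\qquad(1\le v\le n),
  \end{equation}
  the system $f_1=f_2=g+sh=0$ has no positive solution for all sufficiently
  large $s$.

  By Example~\ref{ex:comb}(c) and \eqref{eq:outer}, each point of $\Gamma$
  satisfies, for some odd $i$,
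  \[
    t^i/C\le x\le Ct^{i+1}\qquad\text{and}\qquad t\ge S/C,
  \]
  where $C$ depends only on $n$ and the inner $X_i$. For large $S$ we also have
  $y=Y_jt^j(1+O(1/t))$ for some $j$. As $S\to\infty$, the point
  $(\log_tx,\log_ty)$ thus comes uniformly close to the segment
  $[i,i+1]\times\{j\}$ spanned by a pair. On this segment, the order of the
  term of $h$ belonging to that pair exceeds the orders of the other terms of
  $h$ by at least $1$. So for large $S$ the polynomial $h$ vanishes nowhere on
  $\Gamma$, and it eventually has the sign $\sigma(z)$ along the branch of each
  grid point~$z$.

  Now fix outer coordinates satisfying \eqref{eq:outer}. By $(*)$ there is $T$
  such that $g$ and $h$ have the same sign on $\Gamma\cap\{t\ge T\}$. On the
  compact set $\Gamma\cap\{t\le T\}$ we have $s|h|>|g|$ for large $s$. This
  proves the claim.

  \medskip\noindent
  \emph{Step 6: conclusion.} Define $\psi(\xi)$ as follows. Put
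  $X_{4v-2}=\xi_v^{1/2}$ for all $v$. If constraint $r$ has the indices $u,v,w$,
  put $Y_{6r-1}=1/\xi_u$ and $Y_{6r-5}=\xi_v$. Put
  $\gamma_\mu=1/\mu(\text{arm})$, and set all other coordinates to $1$. This is
  a monomial map with $\pi(\psi(\xi))=\xi$, $\rho_1=\xi_u$, and $\rho_2=\xi_v$.

  For $\xi\in\Sol(B)$ all tests pass at $\psi(\xi)$. For finitely many such
  $\xi$ we can use the same outer coordinates, and then the same $s$, in Step~5.
  This proves (iv) and completes the proof of (i).

  If $B$ has a strict solution, then all conditions \eqref{eq:band}, and hence
  all tests, can be satisfied strictly. They then pass on an open set. By Step~5
  and Fubini's theorem, the coefficient vectors that become exceptional when $h$
  is multiplied by some positive integer form a set of positive measure. This
  set is a countable union of linear images of $E(F)$. Hence $E(F)$ has positive
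  measure and, being semialgebraic, nonempty interior.
\end{proof}

\begin{example}\label{ex:slab}
  Let $B$ consist of
  \[
    \xi_1+\xi_2\le\xi_3,\qquad \xi_1+\xi_4\ge\xi_3,\qquad \xi_2+\xi_4\le\xi_1.
  \]
  It has the strict solution $(5,1,7,3)$, and every solution satisfies
  $1<\xi_3/\xi_1<2$. The resulting system is therefore unsolvable on an open set
  of coefficients. It is nevertheless solvable whenever the single monomial
  \[
    \frac{\pi_3(c)}{\pi_1(c)}=
    \Bigl(\frac{\alpha_9\alpha_{11}\alpha_2^2}{\alpha_{10}^2\alpha_1\alpha_3}\Bigr)^2
  \]
  lies outside the interval $(1,2)$.
\end{example}

\section{A Re-analysis of Existence Criteria}\label{sec:criteria}

We first show that exceptional sets in three variables have arbitrary
projections and can be invisible to patchworking. We then determine how hard it
is to recognize $E(F)=\emptyset$ for each number of variables.

\subsection{Exceptional Sets and Patchworking}

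Splitting polynomial conditions into single additions and multiplications is the
standard first step in universality proofs~\cite{Mnev,Shor}. We need the
following version.

\begin{lemma}\label{le:encode}
  Let $P_j(\zeta)\le Q_j(\zeta)$ be finitely many inequalities between nonzero
  polynomials with nonnegative integer coefficients. One can compute in
  polynomial time a basic system $B$ in variables $(\xi_0,\zeta,\eta)$ with the
  following properties.
  \begin{enumerate}[(a)]
  \item If $(\xi_0,\zeta,\eta)\in\Sol(B)$, then $\zeta/\xi_0$ satisfies the
    inequalities.
  \item There are defining equations that express each $\eta_k$ as a sum of two
    distinct earlier variables or as a monomial in earlier variables. They extend
    every positive solution $\zeta$ of the inequalities to a point
    $(1,\zeta,\eta)\in\Sol(B)$.
  \item If the inequalities have a strict positive solution, then so does $B$.
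  \end{enumerate}
\end{lemma}

\begin{proof}
  Compute each $P_j$ and each $Q_j$ from $\xi_0=1$ and $\zeta$ by its own circuit
  of copy, sum, and product gates. Use copies to ensure that the inputs of each
  gate are distinct and that each circuit has a gate. For a gate of $P_j$ with
  output $w$, require $u\le w$, $u+v\le w$, or $uv\le w\xi_0$, respectively. For
  the gates of $Q_j$ reverse these inequalities. Require that the output for
  $P_j$ be at most the output for $Q_j$.

  With a new variable $s$, write $uv\le w\xi_0$ as $uv\le s^2\le w\xi_0$.
  Similarly write $u\le w$ as $u+z\le s\le w+z$, where $z\in\{\xi_0,\zeta_1\}$
  differs from $u$ and $w$. Treat the reversed inequalities in the same way.
  Now (a) follows from homogeneity and monotonicity. For (b), give each gate its
  exact value and put $s=\sqrt{uv}$ or $s=u+z$. For (c), successively choose the
  outputs slightly above the values of the gates of $P_j$, and slightly below
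  those of $Q_j$.
\end{proof}

\begin{corollary}\label{co:universal}
  Let $S\subseteq\R_+^k$ be a semialgebraic set defined over $\Q$. Then there is
  a signed parametric system $F$ of three polynomials in three unknowns such that
  $S$ is the image of $E(F)$ under a monomial map with integer exponents.
\end{corollary}

\begin{proof}
  The set $S$ is a projection of the real zero set of one integer polynomial
  \cite[Lemma~1.6]{SS}. Write each auxiliary variable as a difference of two
  positive ones, and write the equation as $P\le Q$, $Q\le P$. Apply
  Lemma~\ref{le:encode} and Theorem~\ref{th:main}(i), and take the map with
  components $\pi_1/\pi_0,\dots,\pi_k/\pi_0$.
\end{proof}

For instance, $S=\{\sqrt2\}$ yields a system that has a positive solution for
all rational coefficients with the given signs, but not for all real ones.

Patchworking~\cite{Sturmfels} describes the solutions for coefficients of the
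form $c\circ\varepsilon^{w}$, where $w$ is a generic vector of weights and
$\varepsilon>0$ is small.

\begin{corollary}\label{co:viro}
  For every $N\ge1$ there are a signed parametric system of three polynomials in
  three unknowns and a hyperplane of weights with the following properties. The
  system has no positive solution on a nonempty open set of coefficients. For
  every $c>0$, every $w$ outside the hyperplane, and all sufficiently small
  $\varepsilon$, it has a positive solution at $c\circ\varepsilon^w$. It has at
  least $N$ positive solutions there if all of them are nondegenerate.
\end{corollary}

\begin{proof}
  Repeat each constraint of Example~\ref{ex:slab} $N$ times. Unless $w$ is
  orthogonal to the exponent vector of $\pi_3/\pi_1$, this monomial tends to $0$
  or $\infty$ as $\varepsilon\to0$. Then at least $N$ constraints are violated.
  Apply Theorem~\ref{th:main}(i)--(iii).
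\end{proof}

\subsection{Two Variables}

A univariate polynomial has a positive root for all coefficients if and only if
its two extreme terms have opposite signs. This rule has an exact analogue in
the plane.

Let $f,g$ be nonzero signed parametric polynomials in two variables. A term is
\emph{leading} in a direction $\nu$ if its exponent vector maximizes the inner
product with $\nu$. Let $\nu_1,\dots,\nu_r$ be the distinct outer edge normals of
the two Newton polygons in counterclockwise order, where a segment has two
normals. Strictly between $\nu_i$ and $\nu_{i+1}$, each of $f$ and $g$ has one
leading term. Their signs specify a quadrant $Q_i$ of the $(f,g)$-plane. Let
$V_i(f)$ be the number of sign changes along the terms of $f$ that are leading in
the direction $\nu_i$, and define $V_i(g)$ likewise.

Let $I_i$ be the set of integers $q$ such that turning through $q$ quadrants,
counterclockwise for $q>0$, leads from $Q_{i-1}$ to $Q_i$ and crosses the axis
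$f=0$ at most $V_i(f)$ times and the axis $g=0$ at most $V_i(g)$ times. A
shortest turn always qualifies, so $I_i$ is a nonempty finite progression with
difference $4$. Put
\[
  \kappa=\tfrac14\min\bigl\{\,|q_1+\dots+q_r| : q_i\in I_i\,\bigr\}.
\]
This integer is computable in polynomial time from the endpoints of the $I_i$.

\begin{theorem}\label{th:plane}
  Among the coefficients for which $f=g=0$ has no degenerate positive solution,
  the least number of positive solutions is $\kappa$. In particular,
  $E(f,g)=\emptyset$ if and only if $\kappa>0$.
\end{theorem}

\begin{proof}
  We use logarithmic coordinates, and we first prove the lower bound. Take a
  circle of large radius $R$ around the finitely many solutions. Outside a fixed
  distance from the rays $\R_+\nu_i$, the leading terms determine the signs of
  $f$ and $g$. On the remaining arc near $R\nu_i$, divide $f$ by one of its
  leading monomials. As $R\to\infty$ this function of arc length converges,
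  locally uniformly in the complex domain, to the univariate exponential sum
  formed by the leading terms. By Descartes' rule and Hurwitz's theorem, $f$ has
  at most $V_i(f)$ zeros on the arc. The same holds for $g$, so the net turn of
  $(f,g)$ along the arc belongs to $I_i$. The winding number along the circle
  thus has absolute value at least $\kappa$. Each solution contributes $\pm1$ to
  it.

  We now construct coefficients with $\kappa$ solutions. Exchanging $f$ and $g$
  if necessary, choose $q_i\in I_i$ with sum $4\kappa$. If $\kappa>0$, then
  minimality gives $q_i=\min I_i\le1$. Split the turns into a cyclic list of
  single axis crossings, called $f$-\emph{steps} and $g$-\emph{steps}. Each step
  has a direction $\nu_i$ and the sign of $q_i$. Consecutive steps have opposite
  signs exactly when they belong to the same polynomial. The signed number of
  $f$-steps is $2\kappa$, and so is that of $g$-steps. What we say next about $f$
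  applies to $g$ as well.

  Keep the vertices of the Newton polygon of $f$. On each edge keep just enough
  further terms to have one sign change for each $f$-step of that direction, and
  discard all other terms. If the polygon is a segment, its two directions have
  equally many $f$-steps, and we use the same terms on both sides. Going around
  the boundary, the pairs of consecutive terms of opposite signs now correspond
  in order to the $f$-steps. Both terms are leading in the direction of their
  step. We shall delete terms and steps while preserving this correspondence. It
  implies:
  \begin{quote}
    $(**)$ In a direction that carries no $f$-step, all leading terms of $f$
    have the same sign.
  \end{quote}
  For a two-dimensional polygon this is clear. For a segment with terms of both
  signs, both normals must carry $f$-steps. Otherwise all $f$-steps, at least
  two, would have the same direction, and their signed number could not be
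  $2\kappa$.

  Let $\|f\|$ denote the sum of the absolute values of the terms of $f$, as a
  function on the plane. Call coefficients \emph{good} if there are exactly
  $\kappa$ solutions, all nondegenerate, and if $|f|/\|f\|+|g|/\|g\|\ge\delta$
  outside a compact set, for some $\delta>0$. We find good coefficients by
  induction on the number of steps.

  If there are no steps, then $\kappa=0$ and all terms of $f$ have one sign, so
  any coefficients are good. Suppose next that $f$-steps and $g$-steps alternate.
  Then there are $4\kappa$ steps, all positive, and their directions are
  distinct. By $(**)$ the condition at infinity holds for any coefficients. The
  curve $g=0$ has one smooth end for each $g$-step, since the leading part of $g$
  is a binomial there. Write $f=P-Q$, where $P$ and $Q$ have positive
  coefficients. Along these $2\kappa$ ends, $P/Q$ tends alternately to $\infty$
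  and to $0$. Its derivative along each end is eventually nonzero, by
  semialgebraicity in the original coordinates. Hence $(\varepsilon P-Q,\,g)$ is
  good for small $\varepsilon>0$.

  Otherwise two consecutive steps belong to the same polynomial, say $f$. They
  have opposite signs, and hence different directions. Let $U$ be the open
  sector between them, which contains the direction of no step. Delete the two
  steps and the run $A$ of equally signed terms between them. This creates no new
  sign change. By induction the remaining system $(f',g)$ has good coefficients.
  Put $f=f'+\varepsilon f_A$, where $f_A$ is the signed sum of the monomials
  in~$A$.

  In each direction outside $U$, some term of $f'$ is leading in $f$, by
  convexity. So the Lipschitz function $\log(|f_A|/\|f'\|)$ is bounded above
  outside $U$. As $\varepsilon\to0$, the points with
  $\varepsilon|f_A|\ge\frac\delta2\|f'\|$ therefore lie in $U$, arbitrarily far
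  from its boundary. At such points $|g|\ge\frac12\|g\|$, by $(**)$ for $g$. At
  all other points outside the compact set we have
  $|f|/\|f\|+|g|/\|g\|\ge\delta/(2+\delta)$. On the compact set, $f$ is
  $C^1$-close to $f'$. Thus $(f,g)$ is good for small $\varepsilon$.

  Finally, restore the terms discarded at the start, with very small
  coefficients. Their exponents lie in the Newton polygons, so they are uniformly
  small relative to $\|f\|$ and $\|g\|$. The coefficients remain good.
\end{proof}

The next example will be needed in Section~\ref{sec:many}.

\begin{example}\label{ex:two}
  Consider the system with the following monomials and signs:
  \begin{align*}
    f&:\quad 1-pq+p^2q^4-p^3q^9+p^4q^{16}-p^5q^{26},\\
    g&:\quad 1-pq^2+p^2q^6-p^3q^{12}+p^4q^{20}-p^4q^{24}.
  \end{align*}
  Both Newton polygons are hexagons with alternating signs, and their edge
  normals interlace. Hence the winding number on a large circle is $\pm3$, and
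  $\kappa=3$.

  We claim that for \emph{all} coefficients there are at least two
  \emph{distinct} positive solutions. If there were only one, then $f$ would have
  at least six zeros on every small circle around it. The first five exponent
  vectors of $f$ lie on a parabola and the sixth does not, so the six lie on no
  conic. In logarithmic coordinates the Taylor coefficients of $f$ of degree at
  most $2$ therefore cannot all vanish at a point. On shrinking circles, a
  suitable multiple of $f$ converges to a nonzero trigonometric polynomial of
  degree at most $2$. By Hurwitz's theorem $f$ has at most four zeros there, a
  contradiction.
\end{example}

\subsection{A Fixed Number of Variables}

\begin{corollary}\label{co:fixed}
  For each fixed $d\ge3$, deciding $E(F)=\emptyset$ for signed parametric systems
  of $d$ polynomials in $d$ unknowns is $\forall\R$-complete. It remains
  $\forall\R$-hard under the promise that $E(F)$ is empty or has nonempty
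  interior.
\end{corollary}

\begin{proof}
  For fixed $d$ and given real $c$, positive solvability can be decided with
  polynomially many arithmetic operations and comparisons~\cite{Renegar}. Thus
  $E(F)\ne\emptyset$ is decidable in nondeterministic polynomial time on a real
  machine without constants. This means that it belongs to $\exists\R$; see
  \cite{BC1} and \cite[Sect.~1]{SS}.

  It is $\exists\R$-complete to decide whether an integer polynomial of bounded
  degree takes a negative value \cite[Proposition~2.6]{SS}. After writing each
  variable as a difference, this asks whether $P(\zeta)<Q(\zeta)$ for some
  $\zeta>0$, where $P$ and $Q$ are as in Lemma~\ref{le:encode}. Apply the lemma to
  $P(\zeta)+s\le Q(\zeta)$ with a new positive variable $s$. The resulting basic
  system has a strict solution if the answer is yes, and no solution otherwise.
  Theorem~\ref{th:main}(i) and (iii) now settle the case $d=3$. For larger $d$,
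  add binomial equations in new variables.
\end{proof}

In particular, solvability for \emph{almost all} coefficients is
$\forall\R$-hard too. A criterion like that of~\cite{HS}, namely an existential
linear formula computable in polynomial time, would imply
$\forall\R\subseteq\mathrm{NP}$ and hence $\mathrm{NP}=\mathrm{coNP}$.

\subsection{Arbitrarily Many Variables}\label{sec:many}

Part (iv) of Theorem~\ref{th:main} allows three equations to check all solutions
of another square system at once. This gives a second quantifier.

\begin{theorem}\label{th:many}
  Deciding $E(F)=\emptyset$ for square signed parametric systems is
  $\forall\exists\R$-complete.
\end{theorem}

\begin{proof}
  Membership holds by definition. By \cite[Corollary~1.3]{SS}, it is
  $\forall\exists\R$-hard to decide $\forall\exists$-sentences whose variables
  range over $[-1,1]$ and whose matrix is a negation-free combination of weak
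  inequalities. With suitably scaled variables for subterms and slacks, such a
  sentence takes the form
  \begin{equation}\label{eq:sentence}
    \underset{\alpha\in[-1,1]^m}{\forall}\ \ \underset{\beta\in[-1,1]^n}{\exists}
    \ \ G(\alpha,\beta)=0,
  \end{equation}
  where $G$ is an integer polynomial of degree at most $4$.

  \medskip\noindent
  \emph{Step 1: passing to critical points.} In positive variables
  $a_0,\dots,a_m$ and $z_1,\dots,z_{2n}$ define
  \begin{align*}
    W&=G(a_1-2,\dots,a_m-2,\,z_1-2,\dots,z_n-2)^2\\
    &\qquad+\sum_{i=1}^n\bigl((z_i-2)^2+(z_{n+i}-2)^2-1\bigr)^2,\\
    H&=a_0W+\sum_{i=1}^{2n}\bigl(z_i^9+z_i^{-9}-3^9-1\bigr).
  \end{align*}
  Let $A$ be the set of $a>0$ with $1\le a_i\le3$ for $i\ge1$. Every zero of
  $W(a,\cdot)$ lies in $[1,3]^{2n}$ and has $H<0$. If $W(a,\cdot)$ has no zero,
  then $H(a,\cdot)\ge0$ for large $a_0$, because the last sum is positive outside
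  a compact set. Hence \eqref{eq:sentence} is false if and only if
  $H(a,\cdot)\ge0$ for some $a\in A$.

  The function $H(a,\cdot)$ attains its minimum. Its critical points are the
  zeros of the polynomials $z_i\partial_iH$, each of which is
  $9z_i^9-9z_i^{-9}$ plus a polynomial of degree at most $8$ in $z$. Considering
  the largest of the numbers $|z_i|^{\pm1}$ shows that their complex zeros with
  nonzero coordinates form a compact affine variety, which is therefore finite.
  By B\'ezout's inequality it has fewer than $2^L$ points, for some
  $L=O(n\log(n+1))$ independent of $a$. Write
  \[
    z_i\partial_iH=\sum_km^+_{ik}-\sum_km^-_{ik},
  \]
  where the $m_{ik}^\pm(a,z)$ are terms with positive integer coefficients.

  \medskip\noindent
  \emph{Step 2: the system.} Fix generic integer coefficients in
  Example~\ref{ex:two}, so that its set $Z$ of positive solutions is finite. Fix
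  a monomial $\mu$ that is injective on $Z$. Fix an integer $K>1+\Delta/\delta$,
  where $\Delta$ and $\delta$ are the largest and the smallest distance between
  distinct points of $\log\mu(Z)$. These choices do not depend on the input.
  Consider the following equations with numerical coefficients, where
  $1\le l\le L$, and where $b_0$ stands for $1$ and $s^\pm_{i0}$ for $b_L$:
  \begin{gather}
    f(p_l,q_l)=g(p_l,q_l)=0,\qquad b_l=b_{l-1}^K\,\mu(p_l,q_l),\label{eq:modes}\\
    s^\pm_{ik}=s^\pm_{i,k-1}+m^\pm_{ik}(a,z),\qquad
    s^+_{i,\mathrm{last}}=s^-_{i,\mathrm{last}}.\label{eq:chains}
  \end{gather}
  By the choice of $K$, the value $b_L$ determines all the points
  $(p_l,q_l)\in Z$. Whatever the value of $b_L$, the equations \eqref{eq:chains}
  say that $z$ is a critical point of $H(a,\cdot)$.

  Let $\zeta=(a,z,p,q,b,s)$. Clear denominators and apply Lemma~\ref{le:encode}
  to the conditions
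  \begin{equation}\label{eq:checks}
    \text{\eqref{eq:modes}},\qquad\text{\eqref{eq:chains}},\qquad a\in A,\qquad
    H(a,z)\ge0.
  \end{equation}
  We obtain a basic system $B$ in $(\xi_0,\zeta,\eta)$, and from
  Theorem~\ref{th:main} we obtain $F$, $\pi$, and $\psi$.

  Let $D$ consist of the equations $a_i=1$ for $0\le i\le m$, the equations
  \eqref{eq:modes} and \eqref{eq:chains}, and the defining equations of $\eta$
  with $\xi_0=1$. In $D$ we replace every coefficient by an independent parameter
  of the same sign. This is a square system in $(\zeta,\eta)$. Append the three
  equations $F=0$ in $x,y,t$, with the coefficient vector $c$ replaced by
  $c\circ\psi(1,\zeta,\eta)$. Since $\psi$ is a monomial map, the result is a
  square signed parametric system $\widehat F$. It is computable in polynomial
  time. We show that $E(\widehat F)=\emptyset$ if and only if \eqref{eq:sentence}
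  is true.

  \medskip\noindent
  \emph{Step 3: false sentences.} Choose $a\in A$ with $H(a,\cdot)\ge0$. Let the
  first equations of $D$ prescribe this $a$, and give the others their original
  coefficients. Then $D$ has finitely many positive solutions, and all of them
  satisfy $(1,\zeta,\eta)\in\Sol(B)$. By Theorem~\ref{th:main}(iv) there is $c$
  for which none of them extends to a solution of $\widehat F$.

  \medskip\noindent
  \emph{Step 4: true sentences.} Suppose that $\widehat F$ has no positive
  solution for some coefficients. By Theorem~\ref{th:main}(i), every positive
  solution of $D$ satisfies $\pi(c)\circ(1,\zeta,\eta)\in\Sol(B)$. Rescaling the
  variables only changes the coefficients of $D$. By Lemma~\ref{le:encode}(a) we
  may therefore assume that \emph{every positive solution of $D$ satisfies
  \eqref{eq:checks}}.

  All solutions of $D$ have the same $a$. Each of the $L$ copies of
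  Example~\ref{ex:two} in $D$ has two distinct solutions. Any choice among them
  determines $b$ and extends to a solution of $D$. Indeed, after eliminating the
  $s^\pm_{ik}$, the $i$-th remaining equation for $z$ is
  \[
    \gamma z_i^9-\gamma'z_i^{-9}+(\text{a polynomial of degree at most $8$ in }z)=0
  \]
  with $\gamma,\gamma'>0$. The Poincar\'e--Miranda theorem gives a solution in
  $[1/R,R]^{2n}$ for large $R$, and then $s$ and $\eta$ are determined.

  We obtain $2^L$ solutions of $D$. Since they satisfy \eqref{eq:checks}, their
  values $b_L$ are distinct, and their components $z$ are critical points of
  $H(a,\cdot)$. Two of them thus share the same $z$. At both of these we have
  \[
    \gamma\,s^\pm_{i,k-1}+\gamma'\,m^\pm_{ik}=s^\pm_{ik}=s^\pm_{i,k-1}+m^\pm_{ik},
  \]
  where the first equation is that of $D$, normalized, and the second comes from
  \eqref{eq:checks}. The two solutions have the same positive value of
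  $m^\pm_{ik}$ and different values of $s^\pm_{i,k-1}$. It follows that
  $\gamma=\gamma'=1$. The final binomials of \eqref{eq:chains} have their original
  coefficients as well, up to a factor, as either solution shows.

  So $D$ contains exactly the equations \eqref{eq:chains}. We may therefore keep
  $a,p,q,b$, replace $z$ by a minimizer of $H(a,\cdot)$, and recompute $s$ and
  $\eta$. This is again a solution of $D$, so it satisfies $a\in A$ and $H\ge0$.
  By Step~1 the sentence \eqref{eq:sentence} is false, a contradiction.
\end{proof}

Unlike Corollary~\ref{co:fixed}, this reduction forces exact relations between
the coefficients. It does not show $\forall\exists\R$-hardness of solvability for
almost all coefficients.

Both hardness results carry over to reaction networks. Make all exponents
positive integers, and read a term $\pm cx^e$ of the $i$-th polynomial as a
reaction with source complex $e$ that produces or consumes one molecule of
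species $i$. The resulting mass-action network has independent rate constants and
no conservation laws. Hence, with no bound on molecularity, deciding whether a
network has a positive steady state for all rate constants is $\forall\R$-hard
for three species and $\forall\exists\R$-hard in general.

\end{document}
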